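# How Little Tangential Randomization Do Linear Bandits Need? Amplified Inference and Sharp Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TRAiL algorithm for linear bandits perturbs the greedy action tangentially by an amount $\sigma_t\asymp t^{-1/4}$. We determine what happens when the perturbations are smaller. The usual analysis credits them with information $\sum_t\sigma_t^2$ and gives nothing when this series converges. We show that the least squares feedback loop amplifies them. On every smooth, strongly convex action set around the origin, the minimum eigenvalue of the design matrix is at least $(T\sigma_T)^{2/3}$, up to logarithms. The schedule $\sigma_t=t^{-\gamma}$ therefore has regret $\tilde O(T^{(1+2\gamma)/3})$ for every $\gamma\in[1/4,1)$. On ellipsoids with Gaussian noise, both exponents are exact, almost surely and for almost every parameter. In that setting, TRAiL learns the parameter if and only if $\sum_t\sigma_t^p=\infty$ for all $p<1$, so the critical amplitude is $1/t$ rather than $1/\sqrt t$. In the plane, for $\gamma\in(1/4,1)$, neither inference nor regret has a growth exponent. The limit points of the pair of exponents form the boundary of a triangle, two of whose sides are the known laws relating inference to regret.

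## 1. Introduction

In a linear bandit, an agent picks an action $a_t\in\mathcal A\subset\mathbb R^n$ at each time $t$ and receives the reward $Y_t=\theta^{\star\top}a_t+\varepsilon_t$, where $\theta^\star$ is unknown. With $a^\star(\theta):=\arg\max_{a\in\mathcal A}\theta^\top a$, its regret is

$$\mathscr R(T):=\sum_{t=1}^T\theta^{\star\top}\big(a^\star(\theta^\star)-a_t\big).$$

For $\lambda>0$, the design matrix and the regularized least squares estimate are

$$V_t:=\lambda I+\sum_{s\le t}a_sa_s^\top,\qquad \hat\theta_{t+1}:=V_t^{-1}\sum_{s\le t}a_sY_s .$$

The eigenvalue $\lambda_{\min}(V_t)$ controls the error of the estimate and is called the *inference quality*.

Always playing the greedy action $a^\star(\hat\theta_t)$ can lock the agent onto a wrong estimate; see Lai and Robbins (1982), den Boer and Zwart (2014), Keskin and Zeevi (2018), and Slivkins et al. (2025). The TRAiL algorithm of Güçlü and Bose (2024) avoids this by moving the greedy action along the tangent plane of $\mathcal A$, by a random amount of size $\sigma_t\asymp t^{-1/4}$, and projecting back. Its authors prove that $\lambda_{\min}(V_T)\gtrsim\sqrt T$ and $\mathscr R(T)\lesssim\sqrt T\log T$. Building on Banerjee et al. (2023), they also derive two general laws, the second in a Bayesian average sense:

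$$\text{inference}\lesssim\text{regret},\qquad \text{inference}\times\text{regret}\gtrsim T. \tag{1}$$

In their experiments, shrinking the perturbations first helps and then hurts. We ask how far they can be shrunk before learning stops, and what inference and regret look like on the way.

Existing arguments suggest an answer. The analysis of TRAiL credits round $t$ with information $\sigma_t^2$, the variance injected into it. Similar accounting underlies forced exploration in Abbasi-Yadkori et al. (2009), price dispersion in den Boer and Zwart (2014) and Keskin and Zeevi (2014), and input perturbation in Faradonbeh et al. (2020). For $\sigma_t=t^{-\gamma}$ with $\gamma\ge1/4$, it points to inference $T^{1-2\gamma}$, regret $T^{2\gamma}$, and failure beyond $\gamma=1/2$.

Recent work on curved action sets shows that optimism is not needed for learning. Abeille et al. (2025) treat uninflated Thompson sampling, Ben Yahmed et al. (2026) treat LinUCB with any positive width, and Güçlü et al. (2026) give a common framework on the sphere. These rules move the estimate by about $\lambda_{\min}(V_t)^{-1/2}$, so they push harder when inference lags. Their analyses do not cover a fixed schedule with $\sum_t\sigma_t^2<\infty$.

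We show that the suggested answer is wrong. A small perturbation exposes the estimate to reward noise in a poorly explored direction. The greedy action follows the estimate, which exposes it to more noise. This chain usually dies out, but it occasionally grows into a burst of exploration, and these bursts dominate the injected variance. The resulting rates, up to logarithms, are as follows.

| $\sigma_t$ | Injected variance | Guaranteed inference | Guaranteed regret |
|---|---|---|---|
| $t^{-1/4}$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| $t^{-1/3}$ | $T^{1/3}$ | $T^{4/9}$ | $T^{5/9}$ |
| $t^{-1/2}$ | $\log T$ | $T^{1/3}$ | $T^{2/3}$ |
| $t^{-3/4}$ | $O(1)$ | $T^{1/6}$ | $T^{5/6}$ |

That multiplicative noise turns small additive noise into rare large excursions is familiar from random difference equations (Kesten, 1973) and on–off intermittency (Platt et al., 1993). To our knowledge, the rates and the threshold that it produces for forced exploration are new.

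### 1.1 Summary of Contributions

- *Amplified inference.* We prove polynomial inference and sublinear regret for TRAiL even when its total injected variance is finite.
- *A matching lower bound.* On ellipsoids of any dimension, the exponents in these guarantees cannot be improved.
- *The threshold for learning.* On ellipsoids, we characterize the decreasing schedules under which TRAiL learns.
- *Cycling exponents.* In the plane, under-perturbed TRAiL makes each law in (1) tight infinitely often, and its exponents never settle.

### 1.2 Paper Organization

Section 2 describes the algorithm and Section 3 outlines the results. Section 4 contains the geometry needed for the inference and regret guarantees of Sections 5 and 6. Section 7 proves the lower bound, Section 8 the threshold, and Section 9 the planar result. Section 10 concludes.

## 2. The Algorithm

Fix a nonzero vector $\hat\theta_1$ and set $a^\star(0):=a^\star(\hat\theta_1)$. At time $t$, TRAiL with schedule $(\sigma_t)$ proceeds as follows.

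1. Compute the greedy action $g_t:=a^\star(\hat\theta_t)$ and an orthonormal basis $\phi_t^2,\dots,\phi_t^n$ of the tangent space of $\partial\mathcal A$ at $g_t$.
2. Draw $\zeta_t:=\sum_{i=2}^n\xi_t^i\phi_t^i$ and play $a_t:=\mathrm{proj}_{\mathcal A}(g_t+\sigma_t\zeta_t)$, a point of $\partial\mathcal A$.
3. Observe $Y_t$ and compute $V_t$ and $\hat\theta_{t+1}$.

The next three assumptions hold throughout.

**Assumption 1 (Action Set).** We have $n\ge2$, and $\mathcal A$ is a sublevel set of a $C^4$ strongly convex function with the origin in its interior.

**Assumption 2 (Parameter and Noise).** We have $\theta^\star\neq0$. The $\varepsilon_t$ are i.i.d. and subgaussian, with mean zero and positive variance.

**Assumption 3 (Perturbation).** The $\xi_t^i$ are i.i.d., bounded, and independent of the noise, with mean zero and variance one. The $\sigma_t>0$ are deterministic, nonincreasing, and tend to zero.

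We abbreviate

$$x_t:=\hat\theta_{t+1}\ \ (t\ge1),\qquad x_0:=0,\qquad \mu_t:=\lambda_{\min}(V_t),\qquad \ell_t:=a_t^\top V_{t-1}^{-1}a_t .$$

Let $\mathcal F_t$ be generated by the perturbations and rewards up to time $t$, and let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $\zeta_t$. The positive constants $c,C$ may change from line to line. They may depend on $\mathcal A,\lambda,\theta^\star$ and the laws of $\varepsilon$ and $\xi$.

With the innovation $\nu_t:=Y_t-a_t^\top x_{t-1}$, least squares obeys

$$x_t=x_{t-1}+V_t^{-1}a_t\nu_t,\qquad V_t^{-1}=V_{t-1}^{-1}-\frac{V_{t-1}^{-1}a_ta_t^\top V_{t-1}^{-1}}{1+\ell_t}. \tag{2}$$

Since $\det V_t=(1+\ell_t)\det V_{t-1}$, for $T\ge3$ we have

$$\ell_t\le C,\qquad \sum_{t\le T}\ell_t\le C\log T. \tag{3}$$

For $\delta\in(0,1)$, put $\Lambda:=\log(T/\delta)$. Theorem 2 of Abbasi-Yadkori et al. (2011) gives a radius $\rho=C\sqrt\Lambda\ge1$ such that, with probability at least $1-\delta/2$,

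$$\|x_t-\theta^\star\|_{V_t}\le\rho\quad\text{for all }0\le t\le T. \tag{4}$$

## 3. Theoretical Results

For the schedule $\sigma_t=\sqrt D\,t^{-\gamma}$ with $D\in(0,1]$ and $\gamma\in(1/4,1)$, define

$$\alpha:=\tfrac23(1-\gamma)\in(0,\tfrac12),\qquad e_I(T):=\frac{\log\mu_T}{\log T},\qquad e_R(T):=\frac{\log\mathscr R(T)}{\log T}.$$

We will often use that $2\gamma>1-\alpha$.

- Theorems 3 and 6 give $\mu_T\gtrsim T^\alpha/\log^2T$ and $\mathscr R(T)\lesssim T^{1-\alpha}\log^3T$ with high probability, under Assumptions 1–3 alone.

The remaining results hold almost surely, on ellipsoids with Gaussian noise, for almost every $\theta^\star$.

- Theorem 7 shows that $\liminf e_I(T)=\alpha$ and $\limsup e_R(T)=1-\alpha$.
- Theorem 12 treats general schedules. Regret is linear if $\sum_t\sigma_t^p<\infty$ for some $p<1$, and sublinear otherwise.
- Theorem 13 shows that, for $n=2$, the limit points of $(e_I,e_R)$ form the boundary of the triangle with vertices $(\frac12,\frac12)$, $(\alpha,1-\alpha)$, and $(1-\alpha,1-\alpha)$.

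## 4. Geometric Properties of the Action Set

Lemma 1 says that the played action retains the greedy component in any direction and also reaches size $\sigma_t$ there. Lemma 2 constructs a coordinate on which reward noise acts multiplicatively.

**Lemma 1.** *There are $K,\kappa,\bar\sigma>0$, depending only on $\mathcal A$ and the law of $\xi$, such that $\|a_t-g_t\|\le K\sigma_t$. Moreover, if $\sigma_t\le\bar\sigma$, then every $\mathcal F_{t-1}$-measurable matrix $Q$ satisfies*

$$\mathbb P\big\{\|Qa_t\|\ge\kappa(\|Qg_t\|+\sigma_t\|Q\|)\ \big|\ \mathcal F_{t-1}\big\}\ge\kappa .$$

*Proof.* The first claim holds because projection is nonexpansive. Let $\Pi$ project onto the tangent space at $g_t$. The tangent planes of $\mathcal A$ stay away from the origin, so every unit vector $u$ has $(u^\top g_t)^2+\|\Pi u\|^2\ge c$. For $\sigma_t\le1$, this gives

$$\mathbb E\big[(u^\top(g_t+\sigma_t\zeta_t))^2\mid\mathcal F_{t-1}\big]=(u^\top g_t)^2+\sigma_t^2\|\Pi u\|^2\ge c\sigma_t^2 .$$

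Smoothness of the boundary gives $a_t=g_t+\sigma_t\zeta_t+O(\sigma_t^2)$. After normalizing $\|Q\|=1$, we obtain $\mathbb E[\|Qa_t\|^2\mid\mathcal F_{t-1}]\ge c\sigma_t^2$ for small $\sigma_t$.

If $\|Qg_t\|\ge2K\sigma_t$, then $\|Qa_t\|\ge\|Qg_t\|/2$ surely. Otherwise $\|Qa_t\|\le3K\sigma_t$, and the second moment bound forces $\|Qa_t\|\ge c\sigma_t$ with probability at least $c$. The claim follows in both cases. ∎

Let $h(x):=\max_{a\in\mathcal A}x^\top a$. Under Assumption 1, $h$ is positive and $C^4$ away from the origin, $\nabla h=a^\star$, and $\nabla^2h(x)$ is positive semidefinite with kernel $\mathbb Rx$ (Schneider, 2014, Section 2.5). Define

$$G:=h\,a^\star=\nabla(h^2/2),\qquad H:=\nabla G=a^\star a^{\star\top}+h\nabla^2h .$$

By homogeneity and compactness, $c_HI\preceq H\preceq CI$ for some $c_H>0$. In particular, $G$ is Lipschitz.

Fix a smooth function $\chi$ that is $0$ on $(-\infty,c_H/4]$ and $1$ on $[c_H/2,\infty)$. For $A\succeq0$ with $\frac12\le\|A\|\le1$, put

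$$M:=H(x)^{1/2}AH(x)^{1/2},\qquad Q(x,A):=\chi(M)H(x)^{-1/2},\qquad Z(x,A):=Q(x,A)G(x).$$

We will take $A$ proportional to $V_t^{-1}$. On the unit ball, $Z$ is then a smoothed projection of $x$ onto the poorly explored eigenspaces of $V_t$. At $x=0$, we evaluate $Q$ and the Jacobian $\partial_xZ$ at $\hat\theta_1$, as we do for $a^\star$.

**Lemma 2.** *For all vectors $x,d,a$ and all $A,A'$ as above, with $0/0:=0$:*

*(a)* $\|Q(x,A)\|\ge c$.

*(b)* $\|Z(x,A')-Z(x,A)\|\le C\|A'-A\|\,\|AG(x)\|+C\|(A'-A)G(x)\|$.

*(c)* $Z(\cdot,A)$ *is $C$-Lipschitz, and* $\|Z(x+d,A)-Z(x,A)-\partial_xZ\,d\|\le C\|d\|^2/(\|x\|+\|d\|)$.

*(d)* $\|\partial_xZ\,Aa\|\ge c\|Qa\|-C\|Aa\|\,\|Aa^\star(x)\|$.

*Proof.* Part (a) holds because $\|M\|\ge c_H/2$.

Write $\chi(s)=sq(s)$. Then $Q=BA$ with $B:=q(M)H^{1/2}$. The map $B$ is $C^2$ in $(x,A)$ for $x\ne0$ and homogeneous of degree zero in $x$. It is therefore bounded and Lipschitz in $A$, which gives (b).

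The map $Z$ is homogeneous of degree one in $x$, so $\|\partial_xZ\|\le C$ and $\|\partial_x^2Z\|\le C/\|x\|$. Part (c) follows from Taylor's theorem if $\|d\|\le\|x\|/2$, and from the Lipschitz bound otherwise.

For (d), the product rule gives

$$\partial_xZ\,Aa=QHAa+(\partial_xB[Aa])\,AG(x).$$

The first term equals $MQa$. Its norm is at least $(c_H/4)\|Qa\|$, because $Qa$ lies in the range of $\chi(M)$. The second term is bounded using $\|\partial_xB\|\le C/\|x\|$ and $\|AG(x)\|\le C\|x\|\,\|Aa^\star(x)\|$. ∎

## 5. Analysis of Amplified Inference

In this section and the next, constants do not depend on the schedule.

**Theorem 3.** *Suppose $\sigma_t\le t^{-1/4}$ for all $t$. For $T\ge3$ and $\delta\in(0,1)$,*

$$\mathbb P\left\{\lambda_{\min}(V_T)\ge\frac{c\,(T\sigma_T)^{2/3}}{\log^2(T/\delta)}\right\}\ge1-\delta .$$

A heuristic calculation, which the proof does not use, explains the exponent. On the unit ball, freeze the design matrix. Let $z$ be the component of the estimate along the eigenvector with the smallest eigenvalue $\mu$. By (2),

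$$z_t\approx z_{t-1}+(z_{t-1}+\sigma\xi_t)\,\varepsilon_t/\mu .$$

The perturbation restarts this martingale at size $\sigma$ about once every $\mu^2$ rounds. Each attempt reaches size $\mu^{-1/2}$ with probability about $\sigma\sqrt\mu$, and at that size the greedy action itself doubles $\mu$. The waiting time is thus $\mu^{3/2}/\sigma$, which equals $T$ when $\mu=(T\sigma)^{2/3}$.

The proof replaces this picture with an occupation time bound, a discrete analogue of Tanaka's formula (Lemma 4). Lemma 5 applies it to $Z$ to bound the waiting time. In both lemmas, we fix a time $s$ and condition on $\mathcal F_s$.

**Lemma 4.** *Let $z_t=z_{t-1}+v_t\varepsilon_t+b_t$ for $s<t\le T$, where $z_t$ is $\mathcal F_t$-measurable and $v_t$ is $\mathcal G_t$-measurable. For every $\eta>0$,*

$$\mathbb E\sum_t\mathbf 1\{\|z_{t-1}\|\le\eta\}\frac{\|v_t\varepsilon_t\|^2}{\eta+\|v_t\varepsilon_t\|}\le C\,\Xi,\qquad \Xi:=\Big(\mathbb E\sum_t\|v_t\|^2\Big)^{1/2}+\mathbb E\sum_t\|b_t\| .$$

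*Proof.* The function $\Phi(z):=(\|z\|^2+\eta^2)^{1/2}$ is convex and $1$-Lipschitz, and $\nabla^2\Phi\succeq cI/\eta$ on $\{\|z\|\le2\eta\}$. Taylor's formula with integral remainder gives

$$\Phi(z+d)-\Phi(z)-\nabla\Phi(z)^\top d\ge c\,\mathbf 1\{\|z\|\le\eta\}\frac{\|d\|^2}{\eta+\|d\|}.$$

Take $z=z_{t-1}$ and $d=v_t\varepsilon_t$, and use $\Phi(z+d)\le\Phi(z_t)+\|b_t\|$. Sum over $t$ and take expectations. The linear terms vanish, and $\mathbb E[\Phi(z_T)-\Phi(z_s)]\le\mathbb E\|z_T-z_s\|\le C\,\Xi$. ∎

Call a round $t\in(s,T]$ *active* if $\sum_{s<j\le t}\ell_j\le\frac12$ and $\|x_j-\theta^\star\|_{V_j}\le\rho$ for all $s\le j<t$. This event belongs to $\mathcal G_t$. The active rounds form an interval $(s,\tau]$, possibly empty.

**Lemma 5.** *Suppose $\sigma_t\le t^{-1/4}$ for all $t$, $T$ exceeds a constant, $s\ge T/2$, and $\mu:=\mu_s\le\sqrt T$. Then $\mathbb E[\tau-s]\le C_0\Lambda^2\mu^{3/2}/\sigma_T$.*

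*Proof.* Put $A_t:=\mu V_t^{-1}$ and $\Gamma:=\rho/\sqrt\mu$. On an active round, $V_t\preceq e^{1/2}V_s$, so $\frac12\le\|A_t\|\le1$. We also have

$$\|x_{t-1}-\theta^\star\|\le\Gamma,\qquad \|x_{t-1}\|\le C\rho,\qquad \sigma_t\le2/\sqrt\mu,\qquad \|A_{t-1}a_t\|^2\le\mu\ell_t .$$

Since $G$ is Lipschitz, Lemma 1 yields

$$\|G(\theta^\star)-h(x_{t-1})a_t\|\le C\Gamma. \tag{5}$$

*Step 1: The effect of the changing design matrix.* By (2), $\|A_t-A_{t-1}\|\le\ell_t$ and $\|(A_t-A_{t-1})a_t\|\le\ell_t\|A_{t-1}a_t\|$. Together with (5), this gives a constant $C_1$ for which

$$\|(A_t-A_{t-1})G(\theta^\star)\|\le\ell_tw_{t-1},\qquad w_t:=\|A_tG(\theta^\star)\|+C_1\Gamma. \tag{6}$$

Thus $|w_t-w_{t-1}|\le\ell_tw_{t-1}$, and $w_s/2\le w_t\le2w_s$ for $s\le t\le\tau$.

Suppose $w_s\ge C_2\Gamma$ for a large enough $C_2$. Then (5) gives $\|A_{t-1}a_t\|\ge\mu^{-1/2}$, so $\ell_t\ge\mu^{-2}$ on every active round. Hence $\tau-s\le\mu^2\le\mu^{3/2}/\sigma_T$, as required. From now on we may assume $w_t\le C\Gamma$ for $s\le t\le\tau$.

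*Step 2: A martingale decomposition of $Z$.* Stop all processes at $\tau$. By (2), on active rounds,

$$x_t=x_{t-1}+k_t\varepsilon_t+k_ta_t^\top(\theta^\star-x_{t-1}),\qquad k_t:=\frac{A_{t-1}a_t}{\mu(1+\ell_t)} .$$

Here $\|k_t\|^2\le\ell_t/\mu$, and the last term has norm at most $\Gamma\ell_t$. Lemma 4 therefore applies to $x_t$ with $\Xi\le C\Gamma$.

Use it at the scales $\eta_j=2^j\Gamma/T$, $j\ge0$. The first $C\Lambda$ of them cover the range of $\|x_{t-1}\|$. For the least $\eta_j\ge\|x_{t-1}\|$ and any $d\ge0$,

$$\frac{d^2}{\|x_{t-1}\|+d}\le\eta_0+\frac{2d^2}{\eta_j+d}.$$

Summing over scales, we obtain

$$\mathbb E\sum_{s<t\le\tau}\frac{\|k_t\varepsilon_t\|^2}{\|x_{t-1}\|+\|k_t\varepsilon_t\|}\le C\Lambda\Gamma. \tag{7}$$

Now set $z_t:=Z(x_t,A_t)$, $v_t:=\partial_xZ(x_{t-1},A_{t-1})k_t$, and $b_t:=z_t-z_{t-1}-v_t\varepsilon_t$. Update $x$ first, using Lemma 2(c). Then update $A$, using Lemma 2(b), (6), and $\|x_t-\theta^\star\|\le C\Gamma(1+|\varepsilon_t|)$. This gives

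$$\|b_t\|\le\frac{C\|k_t\varepsilon_t\|^2}{\|x_{t-1}\|+\|k_t\varepsilon_t\|}+C\Gamma\ell_t(1+|\varepsilon_t|).$$

Since $\|v_t\|\le C\|k_t\|$, (7) shows that Lemma 4 applies to $z_t$ with $\Xi\le C\Lambda\Gamma$.

*Step 3: Counting rounds.* Call round $t$ *excited* if the event of Lemma 1 occurs for $Q=Q(x_{t-1},A_{t-1})$. Since $\{t\le\tau+1\}\in\mathcal F_{t-1}$,

$$\kappa\,\mathbb E[\tau-s]\le1+\mathbb E\,\#\{\text{active excited rounds}\}. \tag{8}$$

On an active excited round, Lemma 2(a) and $z_{t-1}=h(x_{t-1})Qg_t$ give $\|Qa_t\|\ge c(\|z_{t-1}\|/\rho+\sigma_t)$. The error term in Lemma 2(d) satisfies $\|A_{t-1}a_t\|\,\|A_{t-1}g_t\|\le C(\mu\ell_t+\sigma_t^2)$. If $T$ is large and $\ell_t\le c_1\sigma_T/\mu$ for a small constant $c_1$, it follows that

$$\|v_t\|\ge\frac{c\,(\|z_{t-1}\|+\rho\sigma_T)}{\rho\mu}. \tag{9}$$

At most $C\mu/\sigma_T$ active rounds have $\ell_t>c_1\sigma_T/\mu$.

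Sort the active rounds that satisfy (9) by the scale $\eta=2^j\rho\sigma_T$, $j\ge0$, for which $\eta/2<\|z_{t-1}\|+\rho\sigma_T\le\eta$. Recall that $\rho\mu\ge\lambda$ and $\mathbb P\{|\varepsilon_t|\ge c\}\ge c$. Given $\mathcal G_t$, each round of scale $\eta$ therefore contributes at least $c\eta/(\rho\mu)^2$ in expectation to the sum in Lemma 4. The expected number of such rounds is at most $C\Lambda\Gamma\rho^2\mu^2/\eta$.

Summing over $j$ gives $C\Lambda\rho^2\mu^{3/2}/\sigma_T$. Since $\rho^2=C\Lambda$, (8) completes the proof. ∎

*Proof of Theorem 3.* Let $\bar\mu:=c_2(T\sigma_T)^{2/3}/\Lambda^2$ for a small $c_2\le1$, so that $\bar\mu\le c_2\sqrt T$. There is nothing to prove if $\bar\mu\le\lambda$, and this covers bounded $T$.

Otherwise, place consecutive blocks of $N:=\lceil2C_0\Lambda^2\bar\mu^{3/2}/\sigma_T\rceil$ rounds in $(\lceil T/2\rceil,T]$. We have $N\le Cc_2^{3/2}T/\Lambda$. Hence there is room for $m\ge C_3\Lambda$ blocks, where $C_3$ can be made arbitrarily large by decreasing $c_2$.

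Call the block $(s,s+N]$ *good* if $\mu_s>\bar\mu$ or if one of its rounds is not active. By Lemma 5 and Markov's inequality, each block is good with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $m/4$ blocks are good, except with probability $e^{-m/8}\le\delta/2$.

Suppose this happens, (4) holds, and $\mu_T\le\bar\mu$. Then $\sum\ell_t>1/2$ on each good block, so $\sum_{t\le T}\ell_t>C_3\Lambda/8$. For large $C_3$, this contradicts (3). ∎

## 6. Regret Analysis

**Theorem 6.** *Under the hypotheses of Theorem 3, with probability at least $1-\delta$,*

$$\mathscr R(T)\le C\log^3(T/\delta)\sum_{t=1}^T(t\sigma_t)^{-2/3}.$$

*For $\sigma_t=\sqrt D\,t^{-\gamma}$ with $D\in(0,1]$ and $\gamma\in[1/4,1)$, this is at most $CD^{-1/3}T^{(1+2\gamma)/3}\log^3(T/\delta)$.*

*Proof.* We pass from inference to regret as in Güçlü and Bose (2024). Since $\partial\mathcal A$ is smooth and compact, a boundary point $a$ has regret at most $C\|a-a^\star(\theta^\star)\|^2$. The map $a^\star$ is bounded, and Lipschitz near $\theta^\star$. Hence

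$$\mathscr R(t)-\mathscr R(t-1)\le C\big(\sigma_t^2+\|x_{t-1}-\theta^\star\|^2\big). \tag{10}$$

Apply Theorem 3 at each time $3\le t\le T$ with failure probability $\delta/(2T)$. Together with (4) and $\mu_{t-1}\ge c\mu_t$, it gives $\|x_{t-1}-\theta^\star\|^2\le C\Lambda^3(t\sigma_t)^{-2/3}$. The first two rounds cost a constant. Finally, $\sigma_t\le t^{-1/4}$ is equivalent to $\sigma_t^2\le(t\sigma_t)^{-2/3}$. ∎

## 7. A Matching Lower Bound on Ellipsoids

The rest of the paper uses one more assumption.

**Assumption 4 (Gaussian Ellipsoidal Model).** We have $\mathcal A=\{a:a^\top\Delta a\le1\}$ for some $\Delta\succ0$, and the noise is Gaussian.

**Theorem 7.** *Let $\sigma_t=\sqrt D\,t^{-\gamma}$ with $D\in(0,1]$ and $\gamma\in(1/4,1)$. For Lebesgue-almost every $\theta^\star$, almost surely,*

$$\liminf_{T\to\infty}\frac{\log\lambda_{\min}(V_T)}{\log T}=\frac{2(1-\gamma)}3,\qquad \limsup_{T\to\infty}\frac{\log\mathscr R(T)}{\log T}=\frac{1+2\gamma}3 .$$

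We first normalize. After the substitution $a\mapsto\Delta^{1/2}a$ and a rescaling of the rewards, $\mathcal A$ is the unit ball, the noise is $\mathcal N(0,1)$, and $V_0$ is a fixed positive definite matrix. Inference quality and regret change by bounded factors, and all earlier bounds persist with new constants. With $\mathring\theta:=\theta^\star/\|\theta^\star\|$, we now have

$$\|a_t\|=1,\qquad x_{t-1}=\|x_{t-1}\|\,g_t,\qquad \mathscr R(T)=\frac{\|\theta^\star\|}2\sum_{t\le T}\|a_t-\mathring\theta\|^2 .$$

Next we use the Bayesian embedding of Sternby (1977) and Kumar (1990), and draw $\theta^\star\sim\mathcal N(0,V_0^{-1})$. By Fubini's theorem, it suffices to prove our statements almost surely under this prior.

Given $\mathcal F_t$, the parameter has law $\mathcal N(x_t,V_t^{-1})$. Given $\mathcal G_t$, the innovation $\nu_t$ has law $\mathcal N(0,1+\ell_t)$. By martingale convergence, $x_t\to x_\infty$, and given $\mathcal F_\infty$ the parameter has law $\mathcal N(x_\infty,\Sigma)$ with $\Sigma:=\lim V_t^{-1}$. In particular, almost surely,

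$$\mu_t\to\infty\quad\Longrightarrow\quad x_t\to\theta^\star,\qquad g_t,a_t\to\mathring\theta,\qquad V_t/t\to\mathring\theta\mathring\theta^\top. \tag{11}$$

Constants in one-step inequalities below do not depend on $\theta^\star$. Constants in almost sure asymptotic bounds may be random. We write $R_T:=1+\mathscr R(T)$, and $u_T$ denotes a unit eigenvector of $V_T$ for $\mu_T$.

Lemma 8 records a pathwise form of (1). Lemmas 9 and 10 show that the least explored component of the estimate tends to shrink. Lemma 11 deduces that learning can continue only if the perturbations keep restarting it.

**Lemma 8.** *Almost surely,*

$$\mu_T\le CR_T,\qquad T(u_T^\top\mathring\theta)^2\le CR_T,\qquad \mu_TR_T\ge T^{1-o(1)}.$$

*Moreover, $\liminf\mathscr R(T)/T>0$ almost surely on the event that $\mu_t$ is bounded.*

*Proof.* The first bound follows by evaluating the quadratic form of $V_T$ at a unit vector orthogonal to $\theta^\star$. For any vector $u$,

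$$T(u^\top\mathring\theta)^2\le2u^\top V_Tu+2\|u\|^2\sum_{t\le T}\|a_t-\mathring\theta\|^2, \tag{12}$$

which gives the second.

Given $\mathcal F_T$, the variable $\sqrt{\mu_T}\,u_T^\top\theta^\star$ is Gaussian with variance one. By the Borel–Cantelli lemma, its modulus is at least $k^{-2}$ at $T=2^k$ for all large $k$. The third bound now follows from the second and the monotonicity of $\mu_TR_T$.

If $\mu_t$ is bounded, then $\Sigma\neq0$, so $\theta^{\star\top}\Sigma\theta^\star>0$ almost surely. Take $u=V_T^{-1}\theta^\star$ in (12). Its left side grows linearly, while $u^\top V_Tu$ and $\|u\|$ stay bounded. ∎

The eigenvector $u_t$ is unstable when eigenvalues nearly coincide, so we work with a narrow spectral window. For $\omega\in(0,1)$, define

$$f(k):=\big(1-(k-1)/\omega\big)_+^2,\qquad F(V):=f\big(V/\lambda_{\min}(V)\big).$$

**Lemma 9.** *Let $V\succ0$, let $a,g$ be unit vectors, and put $\eta:=a-g$ and $\ell:=a^\top V^{-1}a$. Let $\beta\ge0$. Suppose that for each $s\in[0,1]$, the matrix $V(s):=V+saa^\top$ has $\lambda_{\max}\ge2\lambda_{\min}$ and a unit top eigenvector $v$ with $(v^\top g)^2\ge\beta\lambda_{\max}$. Then, with $C$ depending only on $\omega$,*

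$$\|F(V+aa^\top)g\|\le e^{-\beta}\|F(V)g\|+C\|\eta\|\left(\ell+\frac{\|\eta\|^2}{\lambda_{\min}(V)}\right).$$

*Proof.* The path $F(V(s))$ is Lipschitz. Consider an $s\in(0,1)$ at which $\lambda_{\min}(V(s))$ is differentiable. Use coordinates in an eigenbasis of $V(s)$ that ends with $v$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The variational formula for $\lambda_1$ gives $\lambda_1'=a_1^2$.

Put $k_i:=\lambda_i/\lambda_1$. Let $f_{ij}$ be the divided difference of $f$ at $(k_i,k_j)$, equal to $f'(k_i)$ when $k_i=k_j$. The derivative of a $C^1$ matrix function acts by entrywise multiplication with these divided differences (Bhatia, 1997, Theorem V.3.3). Hence $\frac d{ds}F=\mathcal D(a)$, where

$$\mathcal D(y)_{ij}:=\lambda_1^{-1}\big[f_{ij}\,y_iy_j-\mathbf 1\{i=j\}\,k_if'(k_i)\,y_1^2\big].$$

We first examine $\mathcal D(g)$. The function $\psi:=f^2$ is convex and nonincreasing, and vanishes on $[2,\infty)$. Denote its divided differences by $\psi_{ij}\le0$. Symmetrizing in $i$ and $j$ gives

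$$2\lambda_1(Fg)^\top\mathcal D(g)g=\sum_{i,j}\psi_{ij}g_i^2g_j^2-\sum_ik_i\psi'(k_i)g_i^2g_1^2 .$$

In the second sum, the term $i=1$ cancels against the pair $(1,1)$, and the term $i=n$ vanishes. For $1<i<n$, the pairs $(1,i)$ and $(i,1)$ dominate the $i$th term, because $2\psi_{1i}\le2\psi'(k_i)\le k_i\psi'(k_i)$. The pairs $(i,n)$ and $(n,i)$ remain unused, and $\psi_{in}\le-\psi(k_i)/k_n$. Therefore

$$(Fg)^\top\mathcal D(g)g\le-\frac{g_n^2}{\lambda_n}\|Fg\|^2\le-\beta\|Fg\|^2. \tag{13}$$

Next we compare $\mathcal D(a)$ with $\mathcal D(g)$. On $[1,\infty)$, the function $f$ is Lipschitz and vanishes beyond $2$, so $|f_{ij}|/\lambda_1\le C/\max(\lambda_i,\lambda_j)$. Write $\|\cdot\|_*$ for the $V(s)^{-1}$-norm, and note that $a_ia_j-g_ig_j=\eta_ig_j+a_i\eta_j$. The modulus of the $i$th coordinate of $(\mathcal D(a)-\mathcal D(g))g$ is then at most a constant times

$$|\eta_i|\,\|g\|_*^2+\frac{|a_i|}{\sqrt{\lambda_i}}\|\eta\|\,\|g\|_*+\frac{|g_i|}{\sqrt{\lambda_i}}\|\eta\|\,(\|a\|_*+\|g\|_*).$$

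This vector thus has norm at most $C\|\eta\|(\|a\|_*^2+\|g\|_*^2)$. Combining with (13), for almost every $s$,

$$\frac d{ds}\|Fg\|\le-\beta\|Fg\|+C\|\eta\|\left(\ell+\frac{\|\eta\|^2}{\lambda_{\min}(V)}\right).$$

Integration over $[0,1]$ proves the lemma. ∎

Fix $p\in(1/2,1)$. Choose $\omega<1/2$ so small that

$$(1+2\omega)^2-(2-p)(1-2\omega)^2\le-(1-p)/2, \tag{14}$$

and define

$$y_t:=\big(\|F(V_t)x_t\|^2+\sigma_{t+1}^2\big)^{1/2}.$$

Since $f(1)=1$, we have $|u_t^\top x_t|\le y_t$. Given an integer $L$, call round $t$ *regular* if

- $1/L\le\|x_{t-1}\|\le L$;
- $\mu_{t-1}\ge\max(\mu_*,t\sigma_t^2)$, where $\mu_*$ is a large constant depending on $p$ and $L$;
- the hypothesis of Lemma 9 holds for $(V_{t-1},a_t,g_t)$ with $\beta=p/t$.

Regularity is $\mathcal G_t$-measurable. Define the event

$$\mathcal E:=\{\mu_t\to\infty\text{ and }t\sigma_t^2\le\mu_{t-1}\text{ for all large }t\}.$$

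By (11), almost surely on $\mathcal E$ there is an $L$ for which all late rounds are regular.

**Lemma 10.** *On a regular round, with constants depending on $p$ and $L$, we have $\mu_t-\mu_{t-1}\le Cy_{t-1}^2$ and*

$$\mathbb E[y_t^p\mid\mathcal G_t]\le(1-c\mu_t^{-2})\,e^{-p^2/t}\,y_{t-1}^p+C\sigma_t^p(\ell_t+\mu_t^{-2}).$$

*Proof.* The first claim follows from $\mu_t-\mu_{t-1}\le(u_{t-1}^\top a_t)^2$ and $|u_{t-1}^\top a_t|\le Ly_{t-1}+K\sigma_t$.

*The design update.* Put $r:=\|x_{t-1}\|$, $z:=F(V_t)x_{t-1}$, $w:=(z,\sigma_t)\in\mathbb R^{n+1}$, and $y:=\|w\|$. Since $\ell_t\ge1/\lambda_{\max}(V_{t-1})$, we have $\sigma_t^2/\mu_{t-1}\le1/t\le C\ell_t$. Lemma 9 and the triangle inequality then give

$$y\le e^{-p/t}y_{t-1}+C\sigma_t\ell_t .$$

As $y_{t-1}\ge\sigma_t$, concavity of the $p$th power yields

$$y^p\le e^{-p^2/t}y_{t-1}^p+C\sigma_t^p\ell_t. \tag{15}$$

*The reward update.* Let $v:=(r\mu_tV_t^{-1}F(V_t)a_t,\,0)\in\mathbb R^{n+1}$. By (2) and $\sigma_{t+1}\le\sigma_t$,

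$$y_t\le\|w+v\,\nu_t/(r\mu_t)\| .$$

On the range of $F(V_t)$, the matrix $\mu_tV_t^{-1}$ is within $\omega$ of the identity. Also $\|ra_t-x_{t-1}\|\le LK\sigma_t$. Hence $\|v-w\|\le\omega y+C_4\sigma_t$ for a constant $C_4$, and in particular $\|v\|\le Cy$.

The second-order Taylor expansion of $\|w+d\|^p$ about $d=0$ has error at most $Cy^{p-3}\|d\|^3$, for every $d$. Since $\nu_t$ is conditionally $\mathcal N(0,1+\ell_t)$,

$$\mathbb E[y_t^p\mid\mathcal G_t]\le y^p+\frac{p(1+\ell_t)\,y^{p-2}}{2r^2\mu_t^2}\left[\|v\|^2-(2-p)\frac{(w^\top v)^2}{y^2}\right]+\frac{Cy^p}{\mu_t^3}.$$

If $C_4\sigma_t\le\omega y$, the bracket is at most $-(1-p)y^2/2$ by (14), and this absorbs the last term when $\mu_*$ is large. Otherwise $y\le C\sigma_t$. In both cases,

$$\mathbb E[y_t^p\mid\mathcal G_t]\le(1-c\mu_t^{-2})y^p+C\sigma_t^p\mu_t^{-2}.$$

Substituting (15) finishes the proof. ∎

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $U_t\ge0$ be adapted to a filtration $(\mathcal H_t)$, and suppose

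$$\mathbb E[U_t\mid\mathcal H_{t-1}]\le(1+\beta_t)U_{t-1}+\beta_t'-\beta_t''$$

with nonnegative $\mathcal H_{t-1}$-measurable coefficients. Then, almost surely on $\{\sum(\beta_t+\beta_t')<\infty\}$, the sequence $U_t$ converges and $\sum\beta_t''<\infty$.

It is enough for the inequality to hold at all late rounds on the event in question. At any round where it fails, the deficit can be added to $\beta_t'$.

**Lemma 11.** *Let $d_t:=(\mu_t\sigma_t^2)^{p/2}(\ell_t+\mu_t^{-2})$. Almost surely on $\mathcal E$, we have $\sum_td_t=\infty$.*

*Proof.* Fix $L$, and work on the event that all late rounds are regular and $\sum d_t<\infty$. It suffices to show that $\mu_t$ is almost surely bounded there. We use the filtration $\mathcal H_{t-1}=\mathcal G_t$.

Put $X_t:=(\mu_ty_t^2)^{p/2}$. On regular rounds, Lemma 10 gives

$$\frac{\mu_t}{\mu_{t-1}}\le1+\frac{CX_{t-1}^{2/p}}{\mu_t^2},\qquad \mathbb E[X_t\mid\mathcal G_t]\le\frac{\mu_t}{\mu_{t-1}}\Big(1-\frac c{\mu_t^2}\Big)X_{t-1}+Cd_t. \tag{16}$$

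For a small constant $\epsilon_0\in(0,1)$, the process $U_t:=\min(X_t,\epsilon_0)$ therefore satisfies

$$\mathbb E[U_t\mid\mathcal G_t]\le U_{t-1}+Cd_t-c\,\mu_t^{-2}X_{t-1}\mathbf 1\{X_{t-1}<\epsilon_0\}.$$

Thus $U_t$ converges. If its limit is zero, then also $\sum\mu_t^{-2}X_{t-1}<\infty$, and the first part of (16) shows that $\mu_t$ is bounded.

If the limit is positive, then $\sum d_t/X_{t-1}<\infty$. Put $W_t:=((t+1)^py_t)^p$. On regular rounds, Lemma 10 gives

$$\mathbb E[W_t\mid\mathcal G_t]\le W_{t-1}+C(t^p\sigma_t)^p(\ell_t+\mu_t^{-2})\le\Big(1+\frac{Cd_t}{X_{t-1}}\Big)W_{t-1}. \tag{17}$$

Hence $W_t$ converges and $y_t=O(t^{-p})$. As $p>1/2$, we get $\sum y_t^2<\infty$, and $\mu_t$ is again bounded by Lemma 10. ∎

*Proof of Theorem 7.* Theorems 3 and 6 with $\delta=T^{-2}$, together with the Borel–Cantelli lemma, give

$$\mu_T\ge T^{\alpha-o(1)},\qquad R_T\le T^{1-\alpha+o(1)}\qquad\text{almost surely}. \tag{18}$$

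Since $2\gamma>1-\alpha$, the event $\mathcal E$ has probability one. For the same reason, Lemma 8 gives $\mu_t\sigma_t^2\le t^{-c}$ eventually. By (3), summed over dyadic blocks, $\sum_t(\mu_t\sigma_t^2)^{p/2}\ell_t<\infty$. Lemma 11 now implies that, almost surely,

$$\sum_tt^{-p\gamma}\mu_t^{p/2-2}=\infty\quad\text{for every rational }p\in(1/2,1).$$

Suppose $\mu_t\ge t^{\alpha+\epsilon}$ for some $\epsilon>0$ and all large $t$. The terms of this series then decay with exponent at least $p\gamma+(2-p/2)(\alpha+\epsilon)$. As $p\to1$, this exponent tends to $1+3\epsilon/2$, a contradiction.

Hence $\liminf e_I(T)=\alpha$. The third bound of Lemma 8, with (18), gives $\limsup e_R(T)=1-\alpha$. ∎

## 8. The Exact Threshold for Learning

We now allow any schedule that satisfies Assumption 3.

**Theorem 12.** *For Lebesgue-almost every $\theta^\star$, the following hold almost surely.*

*(a) If $\sum_t\sigma_t^p=\infty$ for every $p\in(0,1)$, then $\hat\theta_t\to\theta^\star$ and $\mathscr R(T)=o(T)$.*

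*(b) Otherwise, $\lambda_{\min}(V_t)$ is bounded and $\liminf\mathscr R(T)/T>0$.*

For example, $\sigma_t=1/(t\log^2(t+1))$ suffices, although even the amplitudes are summable. The schedule $\sigma_t=t^{-1-\epsilon}$ fails for every $\epsilon>0$.

*Proof of (b).* Take $p\in(1/2,1)$ with $\sum\sigma_t^p<\infty$. Monotonicity gives $\sigma_t=O(1/t)$, so $\mathcal E=\{\mu_t\to\infty\}$. Since $c\le\mu_t\le Ct$, we have $d_t\le C(t^{-p/2}\ell_t+\sigma_t^p)$, which is summable by (3). Lemma 11 shows that $\mathcal E$ is null, and Lemma 8 gives linear regret. ∎

*Proof of (a).* By (11), it suffices to show that $\mu_t\to\infty$. Fix an integer $L\ge2$ and a small $\epsilon>0$. Let $P_t$ be the spectral projection of $V_t$ for $[0,L]$, and put $z_t:=P_tx_t$. Call round $t$ *quiet* if

- $V_{t-1}$ has an eigenvalue at most $L-1$ and none in $(L-1,L+1/\epsilon)$;
- $\|x_{t-1}\|\le L$, $\|z_{t-1}\|\le\epsilon$, and $\sigma_t\le\epsilon$.

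This event belongs to $\mathcal F_{t-1}$. Each ordered eigenvalue of $V_t$ is monotone in $t$, and $x_t$ converges. Taking traces in (2) shows that $V_{t-1}^{-1}a_t\to0$, so $P_{t-1}g_t\to0$. Consequently, if $\mu_t$ is bounded, there is an $L$ such that for every $\epsilon$ all late rounds are quiet. We show that for each $L$ this has probability zero. Constants below depend on $L$ but not on $\epsilon$.

On a quiet round, $P_t$ and $P_{t-1}$ have equal rank. The low eigenvalues of $V_{t-1}$ are separated from the high eigenvalues of $V_t$ by at least $1/\epsilon$. The $\sin\Theta$ theorem of Davis and Kahan (1970) then gives

$$\|P_t-P_{t-1}\|\le\epsilon\|(V_t-V_{t-1})P_{t-1}\|=\epsilon\|P_{t-1}a_t\| .$$

Write $z_t=w+v\nu_t$ with $w:=P_tx_{t-1}$ and $v:=V_t^{-1}P_ta_t$, and put $y:=\|z_{t-1}\|+\sigma_t$. Since $\|x_{t-1}\|\,\|P_{t-1}a_t\|\le Cy$,

$$\|w-z_{t-1}\|\le C\epsilon y,\qquad \|v\|\ge(1-\epsilon)\|P_{t-1}a_t\|/L .$$

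By Lemma 1, $\|v\|\ge cy$ with conditional probability at least $\kappa$. As $\nu_t$ is conditionally Gaussian with variance at least one, there is a $c_3>0$ with

$$\mathbb P\{\|v\nu_t\|\ge3y\mid\mathcal F_{t-1}\}\ge2c_3 .$$

For small $\epsilon$ we have $\|w\|\le2y$. The inequality $\|w+d\|+\|w-d\|\ge2\max(\|w\|,\|d\|)$ then implies

$$\tfrac12\sum_\pm\min(\|w\pm d\|,6y)\ge\|w\|+y\,\mathbf 1\{\|d\|\ge3y\}.$$

Use the symmetry of $\nu_t$, and fix $\epsilon\le1/12$ small enough. We obtain

$$\mathbb E[\min(\|z_t\|,6y)\mid\mathcal F_{t-1}]\ge\|z_{t-1}\|+c_3y .$$

Choose $p<1$ so close to one that $6^{p-1}(q+c_3)\ge q^p+c_3/2$ for all $q\in[0,1]$. Put $U_t:=\min(\|z_t\|,1)^p$. Since $6y\le1$, we have $U_t\ge(6y)^{p-1}\min(\|z_t\|,6y)$. Taking $q=\|z_{t-1}\|/y$ yields

$$\mathbb E[U_t\mid\mathcal F_{t-1}]\ge U_{t-1}+\tfrac12c_3\sigma_t^p$$

on quiet rounds. If all late rounds were quiet with positive probability, the Robbins–Siegmund theorem applied to $1-U_t$ would give $\sum\sigma_t^p<\infty$. This contradicts the hypothesis. ∎

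## 9. The Cycling Exponents of the Planar Case

Theorem 7 concerns a lower and an upper limit. We now show that in the plane these are not limits, and we find all the limit points.

**Theorem 13.** *In the setting of Theorem 7, let $n=2$. For Lebesgue-almost every $\theta^\star$, almost surely, the set of limit points of $(e_I(T),e_R(T))$ is exactly the boundary of the triangle*

$$\mathcal T:=\{(e_I,e_R):\ e_I\le e_R,\ \ e_I+e_R\ge1,\ \ e_R\le1-\alpha\}.$$

*In particular, $\limsup e_I(T)=1-\alpha$ and $\liminf e_R(T)=1/2$.*

The two lower sides of $\mathcal T$ are the cases of equality in (1). The top side is crossed during a burst, when inference rises from $T^\alpha$ to $T^{1-\alpha}$ while time grows by a factor $T^{o(1)}$.

*Proof.* Let $\mathcal S$ be the set of limit points. It is closed, and by Theorem 7 and Lemma 8 it lies in $\mathcal T$ and contains $(\alpha,1-\alpha)$. The increments of $e_I(T)$ tend to zero. By (4) and the Borel–Cantelli lemma, $\|x_T-\theta^\star\|^2\le C\log T/\mu_T$ for $T\ge2$.

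Let $w\perp\mathring\theta$ be a unit vector with $u_T^\top w\ge0$. In the plane, $\|u_T-w\|^2\le2(u_T^\top\mathring\theta)^2$. By (11), $\|a_s-\mathring\theta\|^2\le2(w^\top a_s)^2$ for all large $s$. Summing over $s\le t$, we find

$$R_t\le C\big(\mu_T+t\,(u_T^\top\mathring\theta)^2\big)\qquad\text{for all }t\le T. \tag{19}$$

*Step 1: The top side lies in $\mathcal S$.* Let $t\to\infty$ along times at which the exponents tend to $(\alpha,1-\alpha)$, and put $T:=\lceil t^{1+\epsilon}\rceil$. By Lemma 8 and (18),

$$t\,(u_T^\top\mathring\theta)^2\le CtR_T/T\le t^{1-\alpha-\alpha\epsilon+o(1)}=o(R_t).$$

Then (19) gives $\mu_T\ge cR_t$. Between $t$ and $T$, the exponent $e_I$ thus moves in vanishing steps from $\alpha+o(1)$ to at least $(1-\alpha)/(1+\epsilon)-o(1)$. Since regret is monotone, $e_R$ stays above $(1-\alpha)/(1+\epsilon)-o(1)$ throughout. Let $\epsilon\to0$.

*Step 2: The lower sides lie in $\mathcal S$.* Fix $e\in(\alpha,1-\alpha)$. Let $t\to\infty$ along times at which the exponents tend to $(1-\alpha,1-\alpha)$. Let $T$ be the first later time with $e_I(T)\le e$, which exists by Theorem 7. Then $e_I(T)\to e$, and

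$$R_t\le T^{o(1)}\mu_t\le T^{e+o(1)}.$$

For $t<s\le T$ we have $\mu_{s-1}\ge(s-1)^e$. By (10) and $2\gamma>e$, round $s$ costs at most $Cs^{-e}\log s$. Hence $R_T\le T^{\max(e,1-e)+o(1)}$. As $\mathcal S\subset\mathcal T$, the point $(e,\max(e,1-e))$ lies in $\mathcal S$.

*Step 3: No interior point lies in $\mathcal S$.* Fix a rational $p\in(1/2,1)$, and let $W_t$ be as in (17). Define

$$b_t:=\big(\mathbb E[W_t\mid\mathcal G_t]-W_{t-1}\big)_+,\qquad S_T:=1+\sum_{t\le T}b_t .$$

The series $\sum b_t/S_t^{1/p}$ converges by comparison with an integral. The Robbins–Siegmund theorem applied to $W_t/S_t^{1/p}$ therefore gives $W_T=O(S_T^{1/p})$.

Since $\mathcal E$ has probability one and $t\sigma_t\le t^{3\alpha/2}$, (17) gives $b_t\le Ct^{3\alpha/2}(\ell_t+\mu_t^{-2})$ for all large $t$. By (18) and Lemma 8, uniformly in $1\le t\le T$,

$$\mu_t^{-2}\le T^{o(1)}\,t^{-\alpha}\,R_T/t .$$

Lemma 8 also gives $R_T\ge T^{1/2-o(1)}$. Using (3) and $\alpha<1/2$, we conclude that

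$$S_T\le T^{o(1)}\big(T^{3\alpha/2}+T^{\alpha/2}R_T\big)\le T^{\alpha/2+o(1)}R_T .$$

Now $|u_T^\top x_T|\le y_T\le CT^{-p}S_T^{1/p^2}$. Letting $p\to1$ yields $T(u_T^\top x_T)^2\le T^{\alpha-1+o(1)}R_T^2$. We insert this and the bound on $\|x_T-\theta^\star\|$ into (19) with $t=T$:

$$R_T\le T^{o(1)}\left(\mu_T+\frac T{\mu_T}+\frac{R_T^2}{T^{1-\alpha}}\right).$$

Along a sequence with limit $e_R<1-\alpha$, the last term is negligible compared with $R_T$. Hence $e_R\le\max(e_I,1-e_I)$, and the limit point lies on a lower side of $\mathcal T$. ∎

## 10. Conclusions and Future Work

The variance that TRAiL injects does not measure how much it explores. Below the amplitude $t^{-1/4}$, least squares amplifies the perturbations, and the guaranteed inference is $(T\sigma_T)^{2/3}$ up to logarithms. Learning survives down to amplitudes of about $1/t$, but it becomes intermittent. In the plane, an under-perturbed run has nearly optimal regret $T^{1/2+o(1)}$ at infinitely many times and regret $T^{(1+2\gamma)/3+o(1)}$ at infinitely many others. An exponent read from one finite run therefore need not describe its later behavior.

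Our upper bounds hold for all action sets in Assumption 1, all nonzero parameters, and subgaussian noise. We have proved the lower bound and the threshold only for ellipsoids, Gaussian noise, and almost every parameter. Extending them to the full class remains open, as do the optimal logarithmic factors, the dependence on $n$, and the limit set of the exponents for $n\ge3$.
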